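# Learning the Weights: Coherent Matrix Completion under Non-Uniform Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

In most applications of low-rank matrix completion, some rows and columns are observed far more often than others. Exact recovery is known to be possible if the rows and columns are weighted so that the leverage scores match the sampling probabilities, but the right weights depend on the unknown matrix. This paper gives a polynomial-time algorithm that recovers the matrix exactly whenever such weights exist, at a polylogarithmic cost in samples. Nothing is assumed about coherence or the condition number. The algorithm is nearly optimal on every instance whenever the rows and columns can be ordered by popularity, as in power law sampling: if the observations determine the matrix at all, then $O(\log^5 n)$ times as many suffice to compute it. The method alternates rank one row weightings with weighted nuclear norm minimization, and both steps decrease a single log-determinant objective.

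## 1. Introduction

Let $M$ be an $n_1\times n_2$ matrix of rank $k$, and let $n=n_1+n_2$. Each entry $M_{ij}$ is observed independently with probability $p_{ij}$, and we wish to recover the rest. Under uniform sampling, nuclear norm minimization succeeds once the number of samples is of order $nk\log n$ times the matrix coherence [13, 19], which matches the lower bound of [2]. Real data are usually neither incoherent nor uniformly sampled.

Chen, Bhojanapalli, Sanghavi and Ward [3] showed that these two defects can cancel. For a square matrix with row and column leverage scores $\mu_i$ and $\nu_j$, it suffices that $p_{ij}\gtrsim(\mu_i+\nu_j)\log^2n$. The same result applies to $RMC$ for any positive diagonal matrices $R$ and $C$. Thus $M$ can be completed by anyone who is given weights that align its leverage scores with the sampling probabilities.

Wang, Zhang and Zhang [18] proposed to compute such weights from the data. Under uniform sampling they estimated the leverage scores and reduced the large ones by coordinate descent, and they alternated this with weighted completion as a heuristic. They did not prove that the alternation recovers $M$, and they left non-uniform sampling as their main open problem.

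To our knowledge, other work does not resolve it. The weights of [8, 14] depend only on the sampling distribution, so they cannot correct the coherence of $M$. The method of [6] chooses which entries to observe. The semi-random model of [4] allows arbitrary probabilities above a uniform rate, but requires incoherence. The closest result is that of Kelner, Li, Liu, Sidford and Tian [16]. From uniform samples they complete 99% of the rows and columns of any low-rank matrix, and they complete the rest under a regularity or incoherence assumption.

The non-uniform problem does not split into uniform ones. A direction of $M$ may appear only in a small group of popular rows. These rows can have rank $k$ although each column observes only a few of them, so they cannot be completed on their own. Thinning all rows to a common rate would erase the direction.

Our contributions are as follows.

- We show that the existence of aligning weights is enough for exact recovery in polynomial time (Theorem 2). The sample size does not depend on the coherence, the condition number, the range of the weights or the bit length of the entries.
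- For sampling models ordered by popularity, we show that aligning weights exist whenever $M$ is identifiable. Our algorithm is therefore within a factor $O(\log^5n)$ of the identifiability threshold of every matrix, under every such model (Theorem 3).
- We remove the need to know the probabilities for power laws and for known popularity orders (Corollary 4). We also treat long tails that cannot be completed (Corollary 5).

Section 2 fixes notation and Section 3 states the results. Section 4 formulates and solves an optimization model for the weights. Section 5 gives the full algorithm. All proofs are in the appendix.

## 2. Notation and Preliminaries

A *line* is a row or a column. For a vector $c$ indexed by lines, let $c(S)=\sum_{\ell\in S}c_\ell$. We write $M_{I,J}$ for a submatrix, $A_i$ for a row of $A$, and $V_J$ for the rows of $V$ indexed by $J$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We increase $n$ if necessary so that it exceeds a large absolute constant.

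So that exact recovery in polynomial time is meaningful, $M$ has integer entries with $|M_{ij}|\le2^\beta$. Up to scaling, this includes all fixed-point data.

The row leverage scores of a matrix are the diagonal entries of the orthogonal projector onto its column space. The *corank* of a set $S$ of rows is the rank lost by deleting it:
$$\operatorname{cr}(S)=k-\operatorname{rank}M_{[n_1]\setminus S,\,[n_2]}.$$
A *row cover* is a vector $\mu\in[0,1]^{n_1}$ with $\mu(S)\ge\operatorname{cr}(S)$ for all $S$. The same definitions apply to columns. Unlike leverage scores, covers are unaffected by weighting.

The following facts are standard. For (c), compare [15].

**Lemma 1.**

(a) *For positive diagonal $R$ and $C$, the row leverage scores of $RMC$ form a row cover of $M$.*

(b) *Suppose that rows chosen independently with probabilities $p_i$ have rank $k$ with probability at least $1/2$. Then some row cover satisfies $\mu_i\le2p_i$ for all $i$.*

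(c) *If $\mu$ is a row cover and $p_i\ge\min\{1,u\mu_i\}$, then the chosen rows have rank $k$ with probability at least $1-ke^{-u}$.*

## 3. Matrix Completion under Non-Uniform Sampling

Throughout, $L=\Theta(\log^5n)$ is the quantity fixed in Section 5.

### 3.1 Recovery Whenever the Weights Exist

**Theorem 2.** *Let $a\in[0,1]^{n_1}$ and $b\in[0,1]^{n_2}$. Suppose that the entries of $M$ are observed independently with probabilities $p_{ij}\ge\max\{a_i,b_j\}$, and that some row cover $\mu$ and column cover $\nu$ satisfy*
$$a_i\ge\min\{1,L\mu_i\},\qquad b_j\ge\min\{1,L\nu_j\}.$$
*Given the observed entries, $a$, $b$ and $\beta$, Algorithm 2 returns $M$ with probability at least $1-n^{-3}$, in time polynomial in $n$, $\beta$ and the input length.*

The algorithm is not told $k$, $\mu$ or $\nu$. Above their lower bounds, the $p_{ij}$ may be unknown and may depend on $M$.

Take $a_i=\min_jp_{ij}$ and $b_j=\min_ip_{ij}$. By Lemma 1(a), the theorem applies as soon as *some* weights $R,C$ satisfy
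$$p_{ij}\ \ge\ \min\big\{1,\ L\,\big(\mu_i(RMC)+\nu_j(RMC)\big)\big\},$$
where $\mu_i(\cdot)$ and $\nu_j(\cdot)$ denote leverage scores. This is the condition of [3], with a higher power of the logarithm and with unknown weights.

### 3.2 Ordered Sampling Models

Call a sampling model *ordered* if, after permuting the rows and the columns, $p_{ij}$ is nonincreasing in both $i$ and $j$. Examples include:

- product models $p_{ij}=x_iy_j$, such as power laws;
- additive models, such as leveraged sampling;
- logistic models in $x_i+y_j$;
- staircase patterns.

Call $M$ *identifiable* under $(p_{ij})$ if, with probability at least $1/2$, no other real matrix of rank at most $k$ fits the observations.

**Theorem 3.** *If $M$ is identifiable under an ordered model $(p_{ij})$, then the hypothesis of Theorem 2 holds for the probabilities $\min\{1,2Lp_{ij}\}$, with $a$ and $b$ their row and column minima. Hence $M$ can be recovered from such a sample in polynomial time.*

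### 3.3 Unknown Probabilities and Long Tails

**Corollary 4.** *Let $M$ be observed under an unknown ordered model $(p_{ij})$, and suppose it is identifiable under $(p_{ij}/(40L))$. Given $\beta$, it can be recovered in polynomial time with probability at least $1-n^{-2}$ in either of these cases:*

(a) *the model is a product model;*

(b) *the orders of the rows and columns are known.*

In a long tail, the least popular lines may be impossible to complete. Given an ordered model, repeatedly delete the last row or the last column if its probabilities over the remaining lines sum to less than $kL$. Call the remaining submatrix the *core*.

**Corollary 5.** *Suppose that every $k$ rows and every $k$ columns of $M$ are linearly independent. Then Theorem 2 applies to the core. If moreover $k\ge10\log n$, then under $(p_{ij}/(10L))$, with probability at least $1-n^{-3}$, no unobserved entry outside the core is determined by the observations and the rank bound.*

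## 4. Computing the Weights by Optimization

We give each line a *target* $c_\ell$ for its leverage score. Put $c_i=10^6$ if $a_i=1$, and $c_i=\max\{10^6a_i/L,\,n^{-8}\}$ otherwise. Define $c_j$ from $b_j$ in the same way. Under the hypothesis of Theorem 2, every set $S$ of rows, and every set of columns, satisfies
$$\operatorname{cr}(S)\le10^{-6}c(S).\tag{1}$$
No attempt is made to optimize constants.

### 4.1 Guides

Our algorithm works in rounds. Each round receives a partly correct description of the row space and produces a better description of the column space.

**Definition 6.** A *guide* is a set $J$ of columns together with an integer matrix $V$ whose rows are indexed by $J$. The columns of $V$ are independent, and its entries are at most $2^\beta$ in absolute value. The guide has *defect* $\delta$ if there is a set $J_h\subseteq J$ such that:

- (G1) $c([n_2]\setminus J)\le10^5\delta$ and $c(J_h)\le\delta$;
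- (G2) $M_{[n_1],J\setminus J_h}=F+YV_{J\setminus J_h}^T$ for some $Y$ and some $F$ of rank at most $\delta$;
- (G3) $\operatorname{rank}V-\operatorname{rank}V_{J\setminus S}\le c(S)/8$ for all $S\subseteq J$.

The guide may be wrong on $J_h$, and the algorithm does not know this set. Unknown exceptional lines also appear in [16]. The defect is a real number, and we assume $n^{-10}\le\delta\le n$.

Condition (G3) lets us flatten $V$ by the rank one row weightings of [5, 18]. The potential below comes from radial isotropic position [1, 12].

**Lemma 7.** *Under (G3), every diagonal $\Delta\succeq I$ satisfies*
$$\varphi(\Delta):=\log\det(V^T\Delta^{-1}V)+\tfrac18\sum_{j\in J}c_j\log\Delta_j\ \ge\ 0.$$
*Start from $\Delta=I$, and double $\Delta_j$ whenever the $j$-th leverage score of $\Delta^{-1/2}V$ exceeds $c_j/4$. This process stops after $\operatorname{poly}(n,\beta)$ steps.*

Let $\Delta$ be the result, and let $\varepsilon=(n2^\beta)^{-2n}$. Define the *floors* $D^0_i=\varepsilon$ for rows and $D^0_j=\varepsilon\Delta_j/\|\Delta\|_2$ for $j\in J$. Let $V_0$ be an orthonormal basis of the range of $\Delta^{-1/2}V$. Its rows $v_j$ satisfy $\|v_j\|^2\le c_j/4$.

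### 4.2 Model Formulation

For the rest of this section, only the columns in $J$ are present, and $\Omega$ is a set of observed positions. The variables are a diagonal matrix $D=D_1\oplus D_2$ with $D_\ell\ge D^0_\ell$, and matrices $H,Y$ such that
$$H=\begin{pmatrix}H_1&Z\\Z^T&H_2\end{pmatrix}\succeq0,\qquad X:=Z+YV^T\ \text{ agrees with }M\text{ on }\Omega.\tag{2}$$
The weight matrices are $R=D_1^{-1/2}$ and $C=D_2^{-1/2}$. Let $N$ be an orthonormal basis of the orthogonal complement of the range of $V$. The objective is
$$\Phi=\log\det(D_1+H_1)+\log\det\big(N^T(D_2+H_2)N\big)-\sum_\ell(1-c_\ell)\log D_\ell.$$
This is the log-determinant heuristic of [7] with two changes: the smoothing matrix $D$ is learned, and the directions of the guide are free.

Put
$$G_1=(D_1+H_1)^{-1},\qquad G_2=N\big(N^T(D_2+H_2)N\big)^{-1}N^T=\lim_{t\to\infty}(D_2+H_2+tVV^T)^{-1},$$
and $G=G_1\oplus G_2$. Define the *scores* and the *effective rank* by
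$$\tau_\ell=1-D_\ell G_{\ell\ell},\qquad d=\operatorname{tr}(GH).$$
The $\tau_\ell$ are ridge leverage scores of the current iterate, so they are known exactly. We never estimate the leverage scores of $M$.

### 4.3 Solving the Model

By the matrix determinant lemma, multiplying $D_\ell$ by $\lambda$ changes $\Phi$ by
$$\log\big(1-(1-1/\lambda)\tau_\ell\big)+c_\ell\log\lambda.\tag{3}$$
Since $\Phi$ is concave in $H$, replacing $H$ by $H'$ changes it by at most $\operatorname{tr}(GH')-d$. This leads to the semidefinite program
$$\min_{H',Y'}\ \operatorname{tr}(GH')\quad\text{subject to (2)},\tag{4}$$
which is a weighted nuclear norm minimization.

> **Algorithm 1. Weighted Completion with a Guide.**
>
> **Input:** the entries on $\Omega$, a guide $(J,V)$, and $\delta$.
>
> Initialize $D=D^0$, $Y=0$, $H_1=n2^\beta I$ and $H_2=n2^\beta I$. Let $Z$ be the observed matrix filled with zeros. Repeatedly apply the first rule that fits.
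>
> 1. If some $\tau_\ell>2c_\ell$, double $D_\ell$.
> 2. If some $\tau_\ell<c_\ell/2$ and $D_\ell>D^0_\ell$, halve $D_\ell$.
> 3. If $d>2000\delta$, solve (4) to additive error $d/4$ and update $H,Y$. Abort if the value found exceeds $d/2$.
> 4. Otherwise **output** $X$ and $D$.

### 4.4 Analysis

The only property of $\Omega$ that we use is the following. Let $\Gamma=10^5$ and $L_0=\lceil C_0\log^4n\rceil$ for a large absolute constant $C_0$.

**Lemma 8.** *Fix vectors $v_j$ with $\|v_j\|^2\le c_j$. Let $\Omega$ contain each position independently with probability at least $\min\{1,L_0\max(c_i,c_j)\}$. With probability at least $1-n^{-5}$, every matrix*
$$E_{ij}=\langle A_i,B_j\rangle+\langle Y_i,v_j\rangle,\qquad\|A_i\|^2,\|Y_i\|^2\le2\Gamma c_i,\quad\|B_j\|^2\le2\Gamma c_j,$$
*that vanishes on $\Omega$ satisfies*
$$\|E\|_F^2\le\tfrac1{400}\big(\|A\|_F^2+\|B\|_F^2+\|Y\|_F^2\big)+n^{-20}.$$

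The bound is uniform, so the same sample can serve in every iteration. It also does not involve the dimension of the guide. This lets a round detect a few missing directions among many known ones.

In the next three statements, the guide has defect $\delta$ and the event of Lemma 8 holds for the rows of $V_0$. Call a state *balanced* if neither rule 1 nor rule 2 applies, and put $\kappa=d+\delta$.

**Lemma 9.** *At a balanced state, the following hold.*

(a) *The lines above their floors have total target at most $4d$.*

(b) *$RXC=F+Z_0+Y'(CV)^T$, where $\operatorname{rank}F\le2d$, $\|Z_0\|_2\le1$ and $\|Z_0\|_*\le d$.*

(c) *There is a set $h$ of lines with $c(h)\le15\kappa/\Gamma$ such that $R(M-X)C$, restricted to the lines outside $h\cup J_h$, has Frobenius norm at most $\sqrt\kappa$.*

We call the lines in $h\cup J_h$ *bad* and the others *good*. The central step is to show that the descent cannot stall while $d$ is large.

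**Lemma 10.** *At a balanced state with $d>2000\delta$, the value of (4) is at most $d/4$.*

**Theorem 11.** *Algorithm 1 does not abort. After $\operatorname{poly}(n,\beta)$ steps it reaches a balanced state with $d\le2000\delta$.*

## 5. The Weighting–Completion Algorithm

### 5.1 Algorithm Description

Let $T=\lceil10\log_2n\rceil+1$ and $L=10^6\,TL_0$.

> **Algorithm 2. Weighting–Completion.**
>
> Give label $1$ to the entries in lines with $a_i=1$ or $b_j=1$. Give every other observed entry an independent uniform label in $[T]$. Start with $J=[n_2]$ and with $V$ having no columns. For $t=1,\dots,T$:
>
> 1. Run Algorithm 1 on the entries with label at most $t$, with $\delta=n2^{1-t}$.
> 2. Discard the lines above their floors. Round the remaining entries of $X$ to the nearest integers to obtain $\widehat X$.
> 3. Call an entry *suspect* if $|X_{ij}-\widehat X_{ij}|>n\varepsilon$ or $|\widehat X_{ij}|>2^\beta$. Discard a set of lines of least total target that contains all suspect entries. Let $I_1\times J_1$ be what remains.
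> 4. If $t=T$, **output** $\widehat X$ in the original orientation.
> 5. Find $I\subseteq I_1$ maximizing $c(I)/8-\operatorname{rank}\widehat X_{I,J_1}$. Let $U$ be a maximal independent set of columns of $\widehat X_{I,J_1}$. Transpose the problem and use $(I,U)$ as the next guide.

**Theorem 12.** *Suppose a round starts with a guide of defect $\delta$ and the event of Lemma 8 holds. Then $\widehat X=M$ on a submatrix whose omitted lines have total target at most $2\cdot10^5\delta$, and $(I,U)$ is a guide of defect $\delta/2$ for $M^T$.*

### 5.2 Computational Issues

Step 3 is a minimum-weight bipartite vertex cover problem, and step 5 is a submodular minimization. Both take polynomial time [9].

All numbers in Algorithm 1 can be kept to polynomial length. Each $D_\ell$ is doubled at most polynomially many times. Let $\Pi=NN^T$. Replacing $H$ by $(I\oplus\Pi)H(I\oplus\Pi)$ and adjusting $Y$ changes neither $X$, $\Phi$, $d$ nor the scores. After this replacement, the monotonicity of $\Phi$ bounds $\|H\|_2$ by $2^{\operatorname{poly}(n,\beta)}$. We may also replace $Y$ by the least-norm solution of its linear constraints.

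Hence (4) can be solved inside a ball of radius $2^{\operatorname{poly}(n,\beta)}$, where it is strictly feasible, by the ellipsoid method [9]. We then round $H$ and $Y$ to a fixed polynomial number of bits, reset $Z$ on $\Omega$ to restore the equations, and add a tiny multiple of the identity to $H$. This changes $\Phi$ by far less than the decrease guaranteed at each step.

## 6. Conclusions and Future Work

A low-rank matrix can be completed in polynomial time whenever some weighting aligns its leverage scores with the sampling probabilities. For ordered sampling models this condition is also necessary for identifiability, up to a factor $O(\log^5n)$.

The result has limits. It concerns noise-free observations, and the algorithm is not practical as stated. When $M$ is already aligned, the earlier bounds have fewer logarithmic factors. We do not know whether the orders in Corollary 4(b) can be dispensed with. For general probabilities, identifiability gives a separate row cover for each column, whereas Theorem 2 needs a common one. The hardness of completion on arbitrary patterns [11] suggests that this gap cannot always be closed.

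## Appendix A. Key Lemmas

### A.1 Proof of Lemma 1

(a) The column space of $RMC$ contains a subspace of dimension $\operatorname{cr}(S)$ supported on $S$. The projector onto this subspace has trace $\operatorname{cr}(S)$ on $S$, and it is dominated by the projector onto the column space.

(b) Condition on the sample having rank $k$, and select $k$ independent rows from it. Let $\mu_i$ be the conditional probability that row $i$ is selected. Then $\mu_i\le2p_i$. At least $\operatorname{cr}(S)$ selected rows lie in $S$, so $\mu(S)\ge\operatorname{cr}(S)$.

(c) Let row $i$ arrive after an independent exponential time of rate $\mu_i$. It arrives by time $u$ with probability at most $\min\{1,u\mu_i\}$. When the arrived rows have rank $k-q$, the set $S$ of rows outside their span has corank $q$. So $q$ decreases at rate $\mu(S)\ge q$, and $\mathbb E\,q\le ke^{-u}$ at time $u$. ∎

### A.2 Proof of Lemma 7

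Choose a basis $\mathcal B$ of the rows of $V$ greedily, in increasing order of $\Delta_j$. For $u\ge0$ let $S_u=\{j:\log\Delta_j>u\}$. By (G3),
$$|\mathcal B\cap S_u|=\operatorname{rank}V-\operatorname{rank}V_{J\setminus S_u}\le c(S_u)/8.$$
Integrating over $u$ gives $\sum_{j\in\mathcal B}\log\Delta_j\le\frac18\sum_jc_j\log\Delta_j$. The Cauchy–Binet formula and integrality give $\det(V^T\Delta^{-1}V)\ge\prod_{j\in\mathcal B}\Delta_j^{-1}$. Hence $\varphi\ge0$.

Doubling $\Delta_j$ multiplies the determinant by $1-\theta/2$, where $\theta>c_j/4$ is the leverage score. So $\varphi$ falls by at least $(1-\log2)c_j/8$. Since $c_j\ge n^{-8}$ and $\varphi(I)\le2n\log(n2^\beta)$, the claim follows. ∎

### A.3 Proof of Lemma 8

We use entrywise covers at every scale, in the spirit of [17]. The two covers below adapt the random projection argument of [10] and the perceptron argument of [20].

*Blocks.* Group the lines into $O(\log n)$ dyadic classes by target. Fix a block with $c_i\in(\alpha/2,\alpha]$ and $c_j\in(\gamma/2,\gamma]$, and let $p=L_0\max(\alpha,\gamma)/2$. If $p\ge1$, the block is fully observed and $E$ vanishes on it. Otherwise each position is observed with probability at least $p$.

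Divide $A_i,Y_i$ by $\sqrt{2\Gamma\alpha}$ and $B_j,v_j$ by $\sqrt{2\Gamma\gamma}$. All these vectors now lie in the unit ball, and the block of $E$ becomes $E'=E/(2\Gamma\sqrt{\alpha\gamma})$. Let $m$ be the sum of the squared norms of the rescaled $A_i,Y_i,B_j$ in the block.

*Covers.* Fix powers of two $t\in[n^{-20},1]$ and $\bar m\in[t^2,4n]$. We claim that the matrices $E'$ with $m\le\bar m$ have an entrywise $2t$-cover of size $e^{\Lambda}$, where $\Lambda=C_1\bar m\,t^{-2}\log^2n$ and $C_1$ is an absolute constant.

For the first term of $E'$, we may assume that the $A_i$ and $B_j$ lie in $\mathbb R^n$. Take independent random sign vectors $g_1,g_2,\dots$. For each of the vectors $x=A_i$ or $B_j$ with $\|x\|\ge t$, store its inner products with the first
$$q_x=\lceil C_2\|x\|^2t^{-2}\log n\rceil$$
sign vectors, rounded to multiples of $n^{-30}$.

Estimate $\langle A_i,B_j\rangle$ by averaging the first $q=\min(q_{A_i},q_{B_j})$ products of stored numbers. By Bernstein's inequality for subexponential variables, there is a choice of signs for which every error before rounding is
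$$O\big(\|A_i\|\|B_j\|\sqrt{\log n/q}\big).$$
This is at most $t/2$ when $C_2$ is large, and rounding adds less than $t/2$. If either vector has norm below $t$, the estimate zero has error at most $t$. The stored data form a list of $O(\bar m\,t^{-2}\log n)$ pairs (line, number), each with $n^{O(1)}$ possible values.

For the second term, start from $z_i=0$. While some $j$ has $|\langle Y_i-z_i,v_j\rangle|>t$, add $\pm tv_j$ to $z_i$, using the sign of that inner product. Each update lowers $\|Y_i-z_i\|^2$ by at least $t^2$. Since the $v_j$ are fixed, all the $z_i$ are described by a list of at most $\bar m\,t^{-2}$ triples $(i,j,\pm)$. This proves the claim.

*Union bound.* For each matrix $\widehat E$ in the cover, consider the set of positions where $|\widehat E_{ij}|>2t$. If this set has at least $2\Lambda/p$ elements, it misses $\Omega$ with probability at most $e^{-2\Lambda}$. Since $\Lambda\ge C_1\log^2n$, with probability at least $1-n^{-5}$ all such sets meet $\Omega$, for all blocks and all $t,\bar m$.

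Now let $E$ vanish on $\Omega$, and let $\widehat E$ approximate $E'$. The set above lies in the support of $E'$, so it misses $\Omega$. It also contains every position with $|E'_{ij}|>4t$. Taking $\bar m\in[m,2m)$ gives
$$t^2\cdot\#\{(i,j):|E'_{ij}|>4t\}=O(m\log^2n/p).$$
If $m<t^2$ the left side is zero, so the bound still holds.

Summing over $t$ gives $\|E'\|_F^2=O(m\log^3n/p+n^{-38})$. We undo the scaling, using $\alpha\gamma/p=2\min(\alpha,\gamma)/L_0$. Apart from $O(n^{-38})$, the block then contributes $O(\log^3n/L_0)$ times the total squared norm of its original vectors $A_i,Y_i,B_j$. Each line lies in $O(\log n)$ blocks, so the lemma holds when $C_0$ is large. ∎

### A.4 Proof of Lemma 9

Here and in A.5 we use weighted coordinates. That is, we replace $M,X,V,H$ by $RMC$, $RXC$, $CV$, $D^{-1/2}HD^{-1/2}$, and $D$ by $I$. The scores and $d$ are unchanged.

The range of $V$ is now that of $\operatorname{diag}(w)V_0$, where $w_j=(D^0_j/D_j)^{1/2}\le1$ is computed from the original $D$. Let $P$ project onto the orthogonal complement of this range. Factor $H$ so that $H_1=AA^T$, $H_2=BB^T$ and $Z=AB^T$. Then
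$$G_2=P(I+PBB^TP)^{-1}P.$$
Also $d=d_1+d_2$, where $d_1$ and $d_2$ are the sums of $\sigma^2/(1+\sigma^2)$ over the singular values of $A$ and of $PB$, respectively.

**(a)** The row scores sum to $d_1$. Since rule 2 does not apply, the rows above their floors have total target at most $2d_1$.

Each column score is the leverage score $1-P_{jj}$ of $V$ plus a nonnegative term, and these terms sum to $d_2$. Let $S$ be the set of columns above their floors. Weighting $S$ down can only raise the leverage scores outside $S$, and the sum of all leverage scores is fixed. So the leverage of $V$ on $S$ is at most that of $V_0$, which is at most $c(S)/4$. Thus $c(S)/2\le c(S)/4+d_2$, which gives $c(S)\le4d_2$.

**(b)** Up to a matrix whose rows lie in the range of $V$, we have $X=A(PB)^T$. Split each of $A$ and $PB$ according to whether its singular values exceed one. The large parts have total rank at most $2d$. The small parts have spectral norms at most one and squared Frobenius norms at most $2d_1$ and $2d_2$. Let $Z_0$ be the product of the small parts.

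**(c)** Let $E=M-X$ with the columns in $J_h$ set to zero, and reset $w_j=0$ for $j\in J_h$. Then $E$ vanishes on $\Omega$. By (b) and (G2),
$$E=F'+Z'+Y'(\operatorname{diag}(w)V_0)^T,\qquad\operatorname{rank}F'\le2\kappa,\quad\|Z'\|_2\le1,\quad\|Z'\|_*\le\kappa.\tag{5}$$

We now weight $E$ down until Lemma 8 applies. Consider all $s_\ell\in(0,1]$ and all representations $E=\bar A\bar B^T+\bar Y(\operatorname{diag}(w)V_0)^T$, where $\bar A,\bar B$ have $n$ columns. Minimize
$$\sum_is_i^2\big(\|\bar A_i\|^2+\|\bar Y_i\|^2\big)+\sum_js_j^2\|\bar B_j\|^2-\Gamma\sum_\ell c_\ell\log s_\ell^2.$$
The sublevel sets are compact, so a minimizer exists. Multiply each line by its $s_\ell$, and write the result as
$$E^s=A^s(B^s)^T+Y^sW^T,\qquad W=\operatorname{diag}(s_jw_j)V_0.$$
Put $m=\|A^s\|_F^2+\|B^s\|_F^2+\|Y^s\|_F^2$ and $y=m+4\kappa$.

Optimality in $s$ gives
$$\|A^s_i\|^2+\|Y^s_i\|^2\le\Gamma c_i,\qquad\|B^s_j\|^2\le\Gamma c_j,$$
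with equality on $h=\{\ell:s_\ell<1\}$. Hence $c(h)\le m/\Gamma$. By (a) and (G1), the set $K=\{j:s_jw_j<1\}$ has $c(K)\le4\kappa+m/\Gamma$. Optimality in the representation gives
$$m=\min_{Y''}\ \big(2\|E^s-Y''W^T\|_*+\|Y''\|_F^2\big).\tag{6}$$

Write
$$E^s=[A^s,\,Y^s]\,[B^s,\,W-V_0]^T+Y^sV_0^T.$$
The matrix $W-V_0$ is supported on $K$, and its rows have squared norms at most $c_j/4$. So Lemma 8 applies, and the total squared norm of the factors is at most $2m+c(K)/4\le3y$. Since $y\ge4n^{-10}$, we obtain
$$\|E^s\|_F^2\le y/100.\tag{7}$$

It remains to bound $m$. We have $W^TW\preceq I$ and $\operatorname{tr}(I-W^TW)\le c(K)/4$. So at most $c(K)/2$ eigenvalues of $W^TW$ are below $1/2$. Let $Q$ project onto the left singular vectors of $W$ that belong to the other eigenvalues. Then $E^sQ=Y''W^T$ for some $Y''$ with $\|Y''\|_F^2\le2\|E^s\|_F^2$.

By (5), $E^s(I-Q)$ is a sum of two matrices. The first has rank at most $2\kappa+c(K)/2\le y$. The second has nuclear norm at most $\kappa$ and Frobenius norm at most $\sqrt\kappa$. Therefore
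$$\|E^s(I-Q)\|_*\le\kappa+\sqrt y\,\big(\|E^s\|_F+\sqrt\kappa\big).$$
Insert this into (6), and use (7) and $2\sqrt{y\kappa}\le y/4+4\kappa$:
$$m\le\frac y{50}+2\kappa+\frac y5+\frac y4+4\kappa=0.47y+6\kappa.$$
It follows that $y\le19\kappa$ and $m\le15\kappa$. Finally, $E^s=M-X$ on the lines outside $h\cup J_h$, so (7) proves (c). ∎

### A.5 Proof of Lemma 10

Let $E_g$ equal $M-X$ on the good submatrix and zero elsewhere. Then $\|E_g\|_F\le\sqrt\kappa$, and $X'=X+E_g$ agrees with $M$ on $\Omega$.

The value of (4) is at most $2\|G_1^{1/2}X'G_2^{1/2}\|_*$. To see this, factor the matrix inside the norm as $A_0B_0^T$, with $\|A_0\|_F^2=\|B_0\|_F^2$ equal to its nuclear norm. Use $G_1^{-1/2}A_0$ and $(G_2^{1/2})^\dagger B_0$ as the factors of $H'$. Their product is $X'P$, and the rows of $X'(I-P)$ lie in the range of $V$. Since $G_2V=0$, we may replace $X'$ in this bound by
$$X''=AB^T+E_g.$$

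We first record an identity. Let $K=I+\Theta\Theta^T$ be indexed by the rows or by the columns. Let $\Pi_g$ consist of the columns of the identity at the good lines, and let $K_g=\Pi_g^TK\Pi_g$. Let $Q$ be the orthogonal projector onto the range of $K^{1/2}\Pi_g$. Split $S=K^{-1/2}$ into $S'=QS$ and $S''=(I-Q)S$. Then
$$S'=O\,K_g^{-1/2}\Pi_g^T,$$
where $O=K^{1/2}\Pi_gK_g^{-1/2}$ has orthonormal columns. Therefore
$$\big\|S''[\Theta,\Pi_g]\big\|_F^2=\operatorname{tr}\big(K^{-1}(\Theta\Theta^T+\Pi_g\Pi_g^T)\big)-\operatorname{tr}(K_g^{-1}K_g)=\sum_{\ell\text{ bad}}\big(1-(K^{-1})_{\ell\ell}\big).\tag{8}$$

Apply this with $\Theta=A$ on the rows and $\Theta=[B,\sqrt t\,V]$ on the columns, using subscripts $1$ and $2$. As $t\to\infty$, $S_2\to G_2^{1/2}$, and the right sides of (8) tend to the total scores of the bad rows and of the bad columns. Let $\tau_{\rm bad}$ be the sum of these two totals. Decompose
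$$S_1X''S_2^T=S_1'X''S_2'^T+S_1''X''S_2^T+S_1'X''S_2''^T.$$
The bounds below hold in the limit.

Up to isometries, the first term is $K_{1,g}^{-1/2}X''_gK_{2,g}^{-1/2}$, where $X''_g$ is the good submatrix of $X''$. On that submatrix $X''$ differs from $M$ by a matrix whose rows lie in the range of the restricted $V$. The limit of $K_{2,g}^{-1/2}$ annihilates this range. By (G2), the first term therefore has rank at most $\delta$. Its Frobenius norm is at most
$$\|S_1A\|_2\|S_2B\|_F+\|E_g\|_F\le2\sqrt\kappa,$$
so its nuclear norm is at most $2\sqrt{\delta\kappa}$.

The second term is the product of $S_1''[A,\Pi_g]$ and the transpose of $[S_2B,\ S_2E_g^T\Pi_g]$. The latter has squared Frobenius norm at most $d+\kappa\le2\kappa$. The third term is treated symmetrically. By (8) and the Cauchy–Schwarz inequality, these two terms have total nuclear norm at most $2\sqrt{\kappa\,\tau_{\rm bad}}$.

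Since rule 1 does not apply and $\delta<\kappa/2001$,
$$\tau_{\rm bad}\le2\delta+30\kappa/\Gamma\le0.0013\,\kappa.$$
The value of (4) is therefore at most
$$4\sqrt\kappa\,\big(\sqrt\delta+\sqrt{\tau_{\rm bad}}\big)\le0.24\,\kappa\le d/4.\qquad∎$$

## Appendix B. Proofs of the Theorems

### B.1 Proof of Theorem 11

By (3), rule 1 lowers $\Phi$ by at least $(1-\log2)c_\ell$, and rule 2 lowers it by at least $(\log2-\frac12)c_\ell$. By Lemma 10, rule 3 does not abort, and it lowers $\Phi$ by at least $d/2$. Each of these decreases is at least $n^{-10}$.

The initial value of $\Phi$ is at most $\operatorname{poly}(n,\beta)$. For a lower bound, use $H_1,H_2\succeq0$ and the complementary minor identity
$$\det(N^TD_2N)=\det D_2\cdot\det(V^TD_2^{-1}V)/\det(V^TV).$$
They give
$$\Phi\ge\log\det(V^TD_2^{-1}V)-\log\det(V^TV)+\sum_\ell c_\ell\log D_\ell.$$
Let $\varepsilon_0\ge2^{-\operatorname{poly}(n,\beta)}$ be the smallest floor. Lemma 7, applied to $D_2/\varepsilon_0$, shows that the right side is at least $-\operatorname{poly}(n,\beta)$. ∎

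The step count uses only (G3), which the construction always guarantees. So the running time is polynomial even when recovery fails.

### B.2 Proof of Theorem 12

At the output of Algorithm 1 we have $d\le2000\delta$ and $\kappa\le2001\delta$. By Lemma 9, the lines above their floors have total target at most $8000\delta$, and $c(h)\le\delta/2$.

*Rounding.* At a position whose row and column are good and at their floors,
$$|X_{ij}-M_{ij}|\le\varepsilon\sqrt\kappa\le n\varepsilon.$$
Such an entry is rounded correctly and is not suspect. The bad lines therefore contain all suspect entries, and step 3 discards total target at most $3\delta/2$.

Let $I_g\subseteq I_1$ and $J_g\subseteq J_1$ be the good lines that remain. Then $\widehat X=M$ on $I_g\times J_g$, and
$$c([n_1]\setminus I_g)+c(J\setminus J_g)\le8003\,\delta.\tag{9}$$
Together with (G1), this proves the first assertion.

*The rank of $\widehat X$.* Stack $\widehat X_{I_1,J_1}$ on top of $V_{J_1}^T$. By Lemma 9(b), the result is within spectral distance $(n^2+1)\varepsilon$ of a matrix of rank at most $\operatorname{rank}V+2d$.

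The stacked matrix is integral, so its nonzero singular values have product at least one. Each of them is at most $n2^\beta$, and hence at least $(n2^\beta)^{-n}>(n^2+1)\varepsilon$. So the stacked matrix itself has rank at most $\operatorname{rank}V+2d$.

Restrict its row space to the coordinates $J_g$. By (G3) and (9), the kernel of this restriction has dimension at most
$$\operatorname{rank}V+2d-\operatorname{rank}V_{J_g}\le4000\delta+8003\delta/8\le5001\delta.$$
Write $f(S)=\operatorname{rank}\widehat X_{S,J_1}$. Since $\widehat X_{I_g,J_g}$ is a submatrix of $M$,
$$f(I_g)\le k+5001\delta.\tag{10}$$

*The new guide.* Take $I\cap h$ as the exceptional set. Its total target is at most $\delta/2$. Comparing $I$ with $I\setminus S$ in step 5 gives (G3).

On the rows $I\setminus h$, the columns of $M$ in $J_g$ lie in the range of $U$. By (1), (G1) and (9),
$$\operatorname{cr}([n_2]\setminus J_g)\le10^{-6}\cdot108003\,\delta\le\delta/2.$$
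This gives (G2).

For (G1), let $S=I_g\setminus I$. Comparing $I$ with $I\cup S$ and using submodularity,
$$c(S)/8\le f(I\cup S)-f(I)\le f(I_g)-f(I_g\setminus S).$$
By Sylvester's rank inequality and (1),
$$f(I_g\setminus S)\ge\operatorname{rank}M_{I_g\setminus S,\,J_g}\ge k-10^{-6}\big(c(S)+108003\,\delta\big).$$
With (10), this yields $c(S)\le40010\,\delta$. Hence $c([n_1]\setminus I)\le48013\,\delta\le10^5(\delta/2)$. ∎

### B.3 Proof of Theorem 2

Raising every probability to at least $n^{-7}$ changes the sample with probability at most $n^{-5}$. So assume this has been done.

Condition on the labelled entries revealed before round $t$. They determine the guide, and hence $V_0$. The other positions remain independent, and each is revealed in round $t$ with probability at least $p_{ij}/T$. Positions revealed earlier, and positions in lines with $a_i=1$ or $b_j=1$, are present with probability one. For all remaining positions, the definitions of $c$ and $L$ give $p_{ij}/T\ge L_0\max(c_i,c_j)$. So Lemma 8 applies in every round, and the total failure probability is at most $(T+1)n^{-5}\le n^{-3}$.

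The initial guide has defect $n$. By Theorem 12, the guide of round $t$ has defect $n2^{1-t}$, which lies between $n^{-10}$ and $n^{-9}$ when $t=T$. In that round $\widehat X=M$ outside lines of total target at most $2\cdot10^5n^{-9}<n^{-8}$. Every line has target at least $n^{-8}$, so no line is omitted and $\widehat X=M$. ∎

### B.4 Proof of Theorem 3

Suppose the rows observed in the last column have rank less than $k$. Then some nonzero vector in the column space of $M$ vanishes on them. Adding it to the last column gives a different matrix of rank at most $k$ with the same observations.

By identifiability, these rows therefore have rank $k$ with probability at least $1/2$. Lemma 1(b) gives a row cover with
$$\mu_i\le2p_{i,n_2}=2\min_jp_{ij}.$$
The last row gives a column cover in the same way. ∎

### B.5 Proof of Corollary 4

Assume $k\ge1$, and put $\bar a_i=p_{i,n_2}$ and $\bar b_j=p_{n_1,j}$. As in B.4, there are covers with $\bar a\ge20L\mu$ and $\bar b\ge20L\nu$. In particular, every line has at least $20L$ observations in expectation.

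(a) Mark each observation with probability $1/2$. Let $m_i$, $m_j$ and $m$ count the marked entries in row $i$, in column $j$ and in total. With high probability, all these counts are within 10% of their means. For a product model, it follows that
$$\hat p_{ij}:=\frac{m_im_j}{2m}\in\Big[\frac{p_{ij}}6,\ \frac{p_{ij}}2\Big].$$
Given the marked entries, the positions are observed independently with probabilities at least $p_{ij}/2$. Apply Theorem 2 with the row and column minima of $\hat p$.

(b) Let $\lambda=C_3\log n$ for a large constant $C_3$. Let $t\in[1,n_2-1]$ be least with $t\,\bar b_{n_2-t}\ge\lambda$. It exists, since otherwise $\sum_j\bar b_j=O(\log^2n)$. By minimality, the last $t$ columns have total $\bar b$-mass $O(\log^2n)$, and hence $\nu$-mass at most $1/4$. Define $s$ in the same way for the rows.

Let $M'$ omit the last $s$ rows and the last $t$ columns. Coranks are integers, so $M'$ has rank $k$, and the restrictions of $2\mu$ and $2\nu$ are covers of $M'$.

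Let $m_i$ count the observations of row $i$ in the last $t$ columns, and put $a_i=(m_i+\lambda)/(5t)$. With high probability,
$$\tfrac12\mathbb Em_i-\lambda\le m_i\le2\,\mathbb Em_i+\lambda.$$
For every column $j$ of $M'$, we have $\bar a_i\le\mathbb Em_i/t\le p_{ij}$ and $\lambda/t\le p_{ij}$. Hence $\bar a_i/10\le a_i\le\frac45p_{ij}$. Define $b_j$ symmetrically. These numbers are independent of the observations inside $M'$, so Theorem 2 recovers $M'$.

By Lemma 1(c), the observations of each omitted line meet lines of $M'$ of rank $k$ with high probability. Linear algebra then extends $M'$ to $M$.

Since $s$ and $t$ are unknown, try all pairs, and return a candidate of least rank among those that fit all observations. The sample stochastically dominates the union of $40L$ independent samples from $(p_{ij}/(40L))$. So $M$ is the only fit of rank at most $k$, except with probability $2^{-40L}$. ∎

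### B.6 Proof of Corollary 5

If the core is nonempty, let $a_i$ be the probabilities in its last column, and let $\mu=a/L$. The entries of $\mu$ are at most one and sum to at least $k$. So $\mu(S)\ge\max\{0,k-|S^c|\}$, where the complement is taken among the rows of the core. The right side is the corank of $S$, so $\mu$ is a row cover. The same argument applies to columns, and Theorem 2 applies.

Under the thinned model, each deleted line has at most $k/10$ expected observations among the lines present at its deletion. With probability at least $1-n(e/10)^k\ge1-n^{-3}$, each has fewer than $k$.

Write $M_{ij}=\langle x_i,y_j\rangle$ with vectors in $\mathbb R^k$. Take an unobserved position $(i,j)$ outside the core, and suppose that row $i$ is deleted while column $j$ is still present. Any $k$ of the column vectors are independent. So a small change in $x_i$ alters $M_{ij}$ while preserving the observations of row $i$ in the columns then present.

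Now restore the lines deleted earlier, in reverse order. Each must satisfy fewer than $k$ linear equations. Their coefficient vectors remain independent under small perturbations, so a small change in the line's own vector solves them. The result has rank at most $k$, fits every observation, and differs from $M$ at $(i,j)$. ∎
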